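\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{colorlinks = true, linkcolor = blue, citecolor = blue}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{One Energy Inequality for Discrete-time Adaptive\\
Iterative Learning Control with Multiple Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorem of Padmanabhan,
Makam and George for discrete-time Adaptive Iterative Learning Control with
multiple estimation models. The plant has iteration-invariant parameters, a
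bounded nonlinearity, and an input gain with a known positive lower bound. The
reference is bounded; this hypothesis is implicit in the original statement,
and we show that it cannot be dropped. We construct an energy function that
decreases by at least a weighted sum of the squared, unnormalized
identification and tracking errors in the last state component. One
telescoping sum then shows that all these errors are square-summable. The
proof needs no prior bound on the input, no analysis of the switching rule,
no separate limit argument for the tracking error, and no Key Technical
Lemma. Boundedness of the input, which the original argument uses without
proof, comes out as a consequence.
\end{abstract}

\section{Introduction} \label{sec:Introduction}

Iterative Learning Control (ILC) deals with systems that perform a task of
finite duration again and again, and uses the record of earlier trials to
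improve the next one \cite{AKM84, BTA2006}. When the plant has unknown
parameters, Adaptive ILC revises their estimates from trial to trial.
Convergence is then commonly studied with a Composite Energy Function (CEF),
which plays the role of a Lyapunov function along the iteration axis
\cite{XT2002}.

In discrete time, the usual energy function is the squared parametric error.
Its decrement controls the identification error only after division by the
size of the regressor. The regressor contains the input, so a second argument
must show that it stays bounded. The classical tool for this is the Key
Technical Lemma (KTL) \cite{Goodwin}. Chi \emph{et al.} \cite{CHX2008} applied
it over iterations, and it is still used in recent work on Adaptive ILC
\cite{GST2026}. In adaptive control, Fisher and Annaswamy \cite{FA2022} bound
the regressor instead by showing that a second Lyapunov function eventually
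contracts outside a compact set.

Padmanabhan, Makam and George \cite{PMG2022} combined discrete-time Adaptive
ILC with switching among several estimation models, following the adaptive
control scheme of Narendra and Xiang \cite{NX2000}. Their main result
\cite[Theorem~2]{PMG2022} gives bounded estimates with vanishing increments,
square-summable identification errors and, under identical initial
conditions, asymptotic tracking. After the standard estimator inequality,
their treatment of the errors has four stages:
(i) the normalized identification errors are summed;
(ii) the normalization is removed by a bound on the input;
(iii) the errors of all models are interleaved, and a subsequence is extracted
for each of two switching criteria; and
(iv) the resulting limit is passed through a stable difference equation for
the tracking error.
The bound in stage (ii) is asserted rather than derived. It does need an
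argument, since the input contains the previous tracking error, which is not
controlled until stage (iv).

In this article, the four stages are replaced by one inequality and its sum.
If $V_k$ is the total squared parametric error in iteration $k$ and $z_k$ is
the last component of the tracking error, our energy function is
$$
W_k = \left(1 + z_{k-1}^2\right)\exp(cV_k)
$$
for a suitable constant $c$. The idea behind it comes from adaptive control:
$\log W_k$ has the form of the logarithmic Lyapunov functions of Johansson
\cite{J1989} and of Akhtar and Bernstein \cite{AB2005}. We work with the
exponential, as in the discrete Gronwall inequality, because its decrement
controls the errors with no normalization. The estimator inequality is the
textbook one \cite{Goodwin}, also used in \cite{PMG2022}, and we rederive it.
The observation that stability need not depend on how one switches among
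adaptive models goes back at least to \cite{NX2000}. Our contributions are the
following:
\begin{itemize}
\item All five statements of \cite[Theorem~2]{PMG2022} receive a short,
self-contained proof, valid for every switching rule. Two conditions left
implicit there are made explicit: the reference is bounded and, for
convergence of the full identification error vector, the models start from
the measured state.
\item The same inequality shows that the input is bounded and that the last
component of the tracking error is square-summable.
\item If the initial states are bounded, the nonlinearity need only be bounded
on bounded sets.
\end{itemize}

Section \ref{sec:Formulation} states the problem and the assumptions. Section
\ref{sec:Main} recalls the algorithm and proves the theorem. Section
\ref{sec:Examples} contains two examples that delimit the statement and are
not used in the proof, and Section \ref{sec:Conclusion} closes the article.

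We write $\mathbb{N} = \{1, 2, \ldots\}$ and use $\|\cdot\|$ for the Euclidean
norm. The symbols $\ell_2$ and $\ell_\infty$ stand for the square-summable and
the bounded sequences. Boundedness, summability and limits always refer to the
iteration index $k$.

\section{Problem Formulation} \label{sec:Formulation}

We adopt the setting of \cite{PMG2022}. For iterations $k \in \mathbb{N}$ and
samples $t \in \mathcal{I}_T = \{0, \ldots, T-1\}$, the measured state
$x_k(t) \in \mathbb{R}^n$ obeys
\begin{align}
x_{i,k}(t+1) &= x_{i+1,k}(t), \qquad i = 1, \ldots, n-1, \nonumber \\
x_{n,k}(t+1) &= \theta_1^T(t)\xi_k(t) + b(t)u_k(t) + d(t)
= \theta^T(t)\phi_k(t). \label{eq:Plant}
\end{align}
Here $u_k(t)$ is the scalar input, $\xi_k(t) \define \xi(x_k(t))$ for a known
function $\xi : \mathbb{R}^n \to \mathbb{R}^p$, and
$$
\theta(t) \define \left[\theta_1^T(t), b(t), d(t)\right]^T, \qquad
\phi_k(t) \define \left[\xi_k^T(t), u_k(t), 1\right]^T
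$$
are the unknown parameter vector and the regressor. The state should follow
that of the reference model
\begin{align}
x_{i,m,k}(t+1) &= x_{i+1,m,k}(t), \qquad i = 1, \ldots, n-1, \nonumber \\
x_{n,m,k}(t+1) &= \rho_k(t), \label{eq:Ref}
\end{align}
where the known signal $\rho_k(t)$ may vary with $k$. The tracking error is
$e_k(t) \define x_k(t) - x_{m,k}(t)$, with components $e_{i,k}(t)$.

\begin{assumption} \label{asm:Plant}
The vector $\theta(t)$ does not depend on $k$, and $b(t) \geq b_{\min}$ for a
known $b_{\min} > 0$.
\end{assumption}

\begin{assumption} \label{asm:Xi}
The function $\xi$ is bounded.
\end{assumption}

\begin{assumption} \label{asm:Ref}
For each $t \in \mathcal{I}_T$, the sequence $\rho_k(t)$ is bounded.
\end{assumption}

\begin{remark}
Assumptions \ref{asm:Plant} and \ref{asm:Xi} appear in
\cite[Section~2]{PMG2022}. Assumption \ref{asm:Ref} is how we read the
requirement there that the reference model be stable. Section \ref{sec:Ex1}
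shows that the theorem is false without it.
\end{remark}

\section{One Energy Function for Multiple Estimation Models} \label{sec:Main}

This section first records the algorithm of \cite{PMG2022} and its two error
equations, and then proves convergence.

\subsection{Control and Identification Laws} \label{sec:Laws}

Each model $j \in \mathcal{M} = \{1, \ldots, M\}$ holds an estimate
$\hat\theta_{j,k}(t) = [\hat\theta_{1,j,k}^T(t), \hat b_{j,k}(t),
\hat d_{j,k}(t)]^T$ and has a state $\hat x_{j,k}(t)$ given by
\begin{align}
\hat x_{i,j,k}(t+1) &= \hat x_{i+1,j,k}(t), \qquad i = 1, \ldots, n-1,
\nonumber \\
\hat x_{n,j,k}(t+1) &= \hat\theta_{j,k}^T(t)\phi_k(t). \label{eq:Model}
\end{align}
Its parametric error is
$\tilde\theta_{j,k}(t) \define \theta(t) - \hat\theta_{j,k}(t)$. Its
identification error is $\hat e_{j,k}(t) \define x_k(t) - \hat x_{j,k}(t)$,
with components $\hat e_{i,j,k}(t)$. Subtracting \eqref{eq:Model} from
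\eqref{eq:Plant} gives
\begin{equation} \label{eq:IdentErr}
\hat e_{n,j,k}(t+1) = \tilde\theta_{j,k}^T(t)\phi_k(t).
\end{equation}

Fix $0 < \beta < 1$. At each sample, a model $j^* = j_k^*(t) \in \mathcal{M}$
is selected, and the input is
\begin{equation} \label{eq:Control}
u_k(t) = \frac{\beta e_{n,k-1}(t+1) + \rho_k(t)
- \hat\theta_{1,j^*,k}^T(t)\xi_k(t) - \hat d_{j^*,k}(t)}{\hat b_{j^*,k}(t)}.
\end{equation}
In \cite{PMG2022}, $j^*$ minimizes either
$\sum_{\tau \in \mathcal{I}_T} \hat e_{n,j,k-1}^2(\tau+1)$ or
$|\hat e_{n,j,k}(t)|$. We allow any selection. Equation \eqref{eq:Control}
says that
$\hat\theta_{j^*,k}^T(t)\phi_k(t) = \beta e_{n,k-1}(t+1) + \rho_k(t)$, so
\begin{equation} \label{eq:TrackErr}
e_{n,k}(t+1) = \beta e_{n,k-1}(t+1) + \hat e_{n,j^*,k}(t+1).
\end{equation}

After each iteration, every model is updated by
\begin{equation} \label{eq:Update}
\hat\theta_{j,k+1}(t) = \Proj\left[\hat\theta_{j,k}(t)
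+ \frac{\phi_k(t)}{1 + \|\phi_k(t)\|^2}\,\hat e_{n,j,k}(t+1)\right],
\end{equation}
where $\Proj$ replaces the entry that estimates $b(t)$ by the larger of that
entry and $b_{\min}$. The map $y \mapsto \max\{y, b_{\min}\}$ is
$1$-Lipschitz, so $\Proj$ does not increase distances. It fixes $\theta(t)$,
and it fixes $\hat\theta_{j,k}(t)$ for $k \geq 2$. The initial data
$\hat\theta_{j,1}(t)$ and $e_{n,0}(t+1)$ are arbitrary, provided that the
denominator in \eqref{eq:Control} is nonzero for $k = 1$.

\subsection{Convergence Analysis} \label{sec:Analysis}

Statements 1--5 below are those of \cite[Theorem~2]{PMG2022}, and for $M = 1$
they are those of \cite[Theorem~1]{PMG2022}. Statement 6 is a by-product of
the proof.

\begin{theorem} \label{thm:Main}
Let Assumptions \ref{asm:Plant}--\ref{asm:Ref} hold, and apply
\eqref{eq:Control} and \eqref{eq:Update} to the plant \eqref{eq:Plant} with
any switching rule. Then, for all $t \in \mathcal{I}_T$ and
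$j \in \mathcal{M}$:
\begin{enumerate}
\item The sequences $\tilde\theta_{j,k}(t)$ and $\hat\theta_{j,k}(t)$ are
bounded.
\item The sequence $\hat e_{n,j,k}(t+1)$ belongs to $\ell_2 \cap \ell_\infty$.
\item If $\hat x_{j,k}(0) = x_k(0)$ for all $k$, then
$\hat e_{j,k}(t+1) \to 0$.
\item If $x_{m,k}(0) = x_k(0)$ for all $k$, then $e_k(t+1) \to 0$.
\item For every $q \in \mathbb{N}$,
$\|\hat\theta_{j,k}(t) - \hat\theta_{j,k-q}(t)\|^2 \to 0$.
\item The sequence $e_{n,k}(t+1)$ belongs to $\ell_2$, and $u_k(t)$ is
bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 bounds the estimates, Part 2 establishes the energy inequality, and
Part 3 reads off the conclusions. Fix $t$, omit it from the notation, and put
\begin{gather*}
z_k = e_{n,k}(t+1), \qquad \varepsilon_{j,k} = \hat e_{n,j,k}(t+1), \qquad
N_k = 1 + \|\phi_k\|^2, \\
s_k = \sum_{j \in \mathcal{M}} \varepsilon_{j,k}^2, \qquad
V_k = \sum_{j \in \mathcal{M}} \|\tilde\theta_{j,k}\|^2.
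\end{gather*}

\vspace{0.5em} \noindent \emph{Part 1: The Estimator Inequality:}

\noindent
Since $\Proj$ fixes $\theta$ and does not increase distances,
\eqref{eq:Update} and \eqref{eq:IdentErr} give
\begin{equation} \label{eq:Expand}
\|\tilde\theta_{j,k+1}\|^2
\leq \left\|\tilde\theta_{j,k} - \frac{\phi_k\varepsilon_{j,k}}{N_k}\right\|^2
= \|\tilde\theta_{j,k}\|^2
- \left(2 - \frac{\|\phi_k\|^2}{N_k}\right)\frac{\varepsilon_{j,k}^2}{N_k}.
\end{equation}
The factor in parentheses exceeds $1$. Summing over $j$, we obtain
\begin{equation} \label{eq:Estimator}
s_k \leq N_k\left(V_k - V_{k+1}\right).
\end{equation}
In particular $V_k \leq V_1$, which proves statement 1.

\vspace{0.5em} \noindent \emph{Part 2: The Energy Inequality:}

\noindent
By \eqref{eq:Control}, $u_k$ is affine in $z_{k-1}$. Both coefficients are
bounded, because $\rho_k$, $\xi_k$ and all the estimates are bounded and
$\hat b_{j,k} \geq b_{\min}$ for $k \geq 2$. Hence there is a constant $C$
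such that
\begin{equation} \label{eq:Growth}
N_k \leq C\left(1 + z_{k-1}^2\right) \qquad \text{for all } k \in \mathbb{N}.
\end{equation}
With $\gamma = 1 - \beta$ and $c = 2C/\gamma$, define the CEF
$$
W_k \define \left(1 + z_{k-1}^2\right)\exp(cV_k).
$$
By \eqref{eq:TrackErr}, $z_k$ is the convex combination
$\beta z_{k-1} + \gamma(\varepsilon_{j^*,k}/\gamma)$. Thus
$z_k^2 \leq \beta z_{k-1}^2 + s_k/\gamma$, whichever model is selected. Using
this, then \eqref{eq:Estimator} with \eqref{eq:Growth}, and then
$1 + y \leq \exp(y)$,
\begin{align*}
\left(1 + z_k^2\right) + \gamma z_{k-1}^2 + s_k
&\leq 1 + z_{k-1}^2 + 2s_k/\gamma \\
&\leq \left(1 + z_{k-1}^2\right)\left(1 + cV_k - cV_{k+1}\right) \\
&\leq W_k\exp(-cV_{k+1}).
\end{align*}
Multiplying by $\exp(cV_{k+1}) \geq 1$ gives
\begin{equation} \label{eq:Energy}
W_{k+1} + \gamma z_{k-1}^2 + s_k \leq W_k.
\end{equation}

\vspace{0.5em} \noindent \emph{Part 3: The Conclusions:}

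\noindent
Summing \eqref{eq:Energy} yields
$\sum_{k \geq 1}(\gamma z_{k-1}^2 + s_k) \leq W_1$. This proves statement 2
and, with \eqref{eq:Growth}, statement 6.

These statements now hold at every sample. By the shift equations in
\eqref{eq:Plant} and \eqref{eq:Ref}, each component of $e_k(t+1)$ is either a
component of $e_k(0)$ or equals $e_{n,k}(\tau+1)$ for some fixed
$\tau \in \{0, \ldots, t\}$. By \eqref{eq:Model}, the same is true with
$\hat e_{j,k}$ in place of $e_k$. Statements 3 and 4 follow.

Finally, for $k \geq 2$ the map $\Proj$ fixes $\hat\theta_{j,k}$, so
$\|\hat\theta_{j,k+1} - \hat\theta_{j,k}\|
\leq \|\phi_k\|\,|\varepsilon_{j,k}|/N_k \leq |\varepsilon_{j,k}| \to 0$.
Adding $q$ consecutive increments gives statement 5.
\end{proof}

\begin{remark}
The initial states of the estimation models are not specified in
\cite{PMG2022}. We take the identical initial conditions assumed there to
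include $\hat x_{j,k}(0) = x_k(0)$, which can always be arranged since the
state is measured. Statement 3 needs such a condition when $n \geq 2$, because
$\hat e_{1,j,k}(1) = \hat e_{2,j,k}(0)$ regardless of the input and the
estimates.
\end{remark}

Assumption \ref{asm:Xi} excludes the linear plants simulated in
\cite{PMG2022}, for which $\xi(x) = x$. The proof covers them as well.

\begin{corollary} \label{cor:Local}
Theorem \ref{thm:Main} remains true if Assumption \ref{asm:Xi} is replaced by
the conditions that $\xi$ is bounded on bounded sets and that the sequence
$x_k(0)$ is bounded.
\end{corollary}

\begin{proof}
At sample $t$, inequality \eqref{eq:Energy} uses Assumption \ref{asm:Xi} only
to bound $\xi_k(t)$. If $x_k(t)$ is bounded, it therefore holds at that
sample, and $x_{n,k}(t+1) = \rho_k(t) + z_k$ is bounded. The other components
of $x_k(t+1)$ are components of $x_k(t)$. By induction on $t$, all the
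sequences $x_k(t)$ and $\xi_k(t)$ are bounded, and the proof above applies.
\end{proof}

To sum up, the estimate \eqref{eq:Growth} is read directly from the control
law, and does not presuppose a bounded input. Its factor $1 + z_{k-1}^2$ is
built into $W_k$, where it absorbs the normalization in \eqref{eq:Estimator}.
The switching rule enters only through $\varepsilon_{j^*,k}^2 \leq s_k$. The
tracking error appears in \eqref{eq:Energy} itself, so it needs no limit
argument of its own.

\section{Examples} \label{sec:Examples}

Two examples show that our reading of \cite[Theorem~2]{PMG2022} is forced in
two respects: the bound on the reference cannot be omitted, and statement 5
cannot be upgraded to the existence of a limit. Both use
$$
n = p = M = T = 1, \quad \xi \equiv 0, \quad b_{\min} = 1, \quad
\theta = [0, 3, 0]^T,
$$
with initial estimate $[0, 2, 1]^T$, zero initial states and $z_0 = 0$. We
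keep the notation of the proof and drop the model index. The parametric error
is $[0, \tilde b_k, \tilde d_k]^T$, with $\tilde b_1 = 1$ and
$\tilde d_1 = -1$. By the equality in \eqref{eq:Expand}, the estimate of $b$
before projection is always at least $3 - \sqrt{2} > 1$. Hence $\Proj$ never
acts, and
\begin{equation} \label{eq:Example}
\varepsilon_k = \tilde b_k u_k + \tilde d_k, \qquad
\tilde b_{k+1} = \frac{2\tilde b_k - u_k\tilde d_k}{2 + u_k^2}, \qquad
\tilde d_{k+1} = \tilde d_k - \frac{\varepsilon_k}{2 + u_k^2}.
\end{equation}
The control law produces any prescribed input sequence if the reference is
defined recursively by $\rho_k = \hat b_k u_k + \hat d_k - \beta z_{k-1}$. It
is therefore enough to choose the inputs.

\subsection{Example 1: An Unbounded Reference} \label{sec:Ex1}

Suppose that $\tilde b_k \neq 0$. By \eqref{eq:Example},
$|\varepsilon_k| \geq 1$ for all large $u_k$, while $\tilde b_{k+1} = 0$ for
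at most one value of $u_k$. Thus the inputs can be chosen recursively so that
$\tilde b_k \neq 0$ and $|\varepsilon_k| \geq 1$ for every $k$. Statements 2
and 3 then fail. So does statement 4, since
$\varepsilon_k = z_k - \beta z_{k-1}$. Assumptions \ref{asm:Plant} and
\ref{asm:Xi} hold, so Assumption \ref{asm:Ref} cannot be dropped.

\subsection{Example 2: Estimates without a Limit} \label{sec:Ex2}

In \cite{PMG2022}, the formula in statement 5 is described in words as
convergence of the estimates. The estimates need not have a limit, however.
Put $r_k = -\tilde d_k/\tilde b_k$, so that $r_1 = 1$, and choose
$u_k = r_k + \delta_k$ with $\delta_k = \pm 1/(k+1)$. Take the sign positive
until $r_k \geq 2$, then negative until $r_k \leq 1$, and so on. From
\eqref{eq:Example},
$$
\varepsilon_k = \tilde b_k\delta_k, \qquad
\tilde b_{k+1} = \tilde b_k\,\frac{2 + u_k r_k}{2 + u_k^2}, \qquad
r_{k+1} = r_k + \delta_k\,\frac{1 + u_k r_k}{2 + u_k r_k}.
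$$
By induction, $\tilde b_k > 0$, both $r_k$ and $u_k$ lie in $[1/2, 5/2]$, and
$r_{k+1}$ lies between $r_k + \delta_k/2$ and $r_k + \delta_k$. Since
$\sum_k |\delta_k| = \infty$, the sign changes infinitely often, so $r_k$ has
no limit.

Here \eqref{eq:Expand} is an equality and $N_k \geq 2$, so
$V_{k+1} \geq V_k - \varepsilon_k^2 \geq (1 - \delta_k^2)V_k$. Consequently
$$
\tilde b_k^2\left(1 + r_k^2\right) = V_k
\geq 2\prod_{i \geq 2}\left(1 - i^{-2}\right) = 1,
$$
and $\tilde b_k$ stays away from zero. If the estimates had a limit, then so
would $r_k$, a contradiction. All three assumptions hold in this example:
$\varepsilon_k$ is bounded, hence so is $z_k$ by \eqref{eq:TrackErr}, and
hence so is $\rho_k = 3u_k - z_k$.

\section{Concluding Remarks} \label{sec:Conclusion}

We have proved the convergence theorem of \cite{PMG2022}, for bounded
references and any switching rule, by summing the energy inequality
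\eqref{eq:Energy}. The inequality treats the tracking error and the
identification errors of all the models together, and boundedness of the input
follows from it.

The bound $W_1$ on the accumulated error grows exponentially with the initial
parametric error and is the same for every switching rule. It therefore does
not explain the faster convergence seen with multiple models in the
simulations of \cite{PMG2022}. Quantifying that improvement would require an
argument that uses the switching criterion.

\end{document}
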